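# Technical Note—Gap-Free Regret for Dynamic Pricing with Limited Price Changes

Claude

*Autonomous unpublished manuscript*

A seller knows that demand follows one of $K$ given models and may change price at most $m$ times in $T$ periods. Cheung, Simchi-Levi and Wang (2017) obtain regret $O(\log^{(m)}T)$, with a constant that diverges when any two models approach each other. We prove a bound that contains theirs as a special case and, under a regularity condition, does not depend on the gaps between models. We also determine the worst-case regret over regular sets of $K$ models. For every $K$ and $m$ it is $(\log^{(H)}T)^{1/a+o(1)}$, where the integers $H$ and $a$ solve an explicit allocation problem. The order is $T^{1/(m+1)}$ when $K\ge 2^{m+1}$, at most $\log T$ when $K<2^{m+1}$, and exactly $\log^{(m-K+2)}T$ when $m\ge 2K-4$.

Key words: dynamic pricing, demand learning, limited price changes, gap-free regret

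## 1. Introduction

A seller who launches a product often describes her uncertainty by a list of candidate demand curves, for example by clustering the curves of earlier products. She may be allowed only a few price revisions. Cheung et al. (2017) study this situation for daily deals. They show that $m$ price changes give regret $O(\log^{(m)}T)$, the $m$-fold iterated logarithm, and that this order is optimal for a fixed list.

Their constant grows like the inverse square of the smallest gap between two curves, so a more refined list can make the guarantee much worse. Consider three parallel demand lines whose intercepts are offset by amounts proportional to $0$, $T^{-1/4}$ and $1$. Their policy holds its first price for $\Omega(\sqrt T)$ periods and has regret $\Omega(\sqrt T)$. Treating the two close lines as one also costs $\Omega(\sqrt T)$. The policy in this note has regret $O(\log^{(m-1)}T)$ for $m\ge2$, wherever in this range the three lines are placed.

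Our main result gives the best gap-free rate for every $K$ and $m$. Consider nonnegative integers $j_0,\dots,j_h$ with
$$j_0\ge1,\qquad h+\sum_{s=0}^h j_s\ge m+1,\qquad \sum_{s=0}^h(2^{j_s}-1)\le K-1 .$$
Let $H$ be the smallest feasible $h$, and let $a$ be the smallest feasible $j_0$ when $h=H$. The worst-case regret over regular sets of $K$ models is $(\log^{(H)}T)^{1/a+o(1)}$. Our bounds match up to a constant if $H=0$ or $a=1$. Otherwise they differ by the lower-order factor $(\log^{(H+1)}T)^{1-1/a}$.

**Table 1.** The rate $(\log^{(H)}T)^{1/a}$, with $\Lambda_h$ standing for $\log^{(h)}T$.

| | $m=1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $7$ |
|---|---|---|---|---|---|---|---|
| $K=2$ | $\Lambda_1$ | $\Lambda_2$ | $\Lambda_3$ | $\Lambda_4$ | $\Lambda_5$ | $\Lambda_6$ | $\Lambda_7$ |
| $K=4$ | $T^{1/2}$ | $\Lambda_1$ | $\Lambda_2$ | $\Lambda_2$ | $\Lambda_3$ | $\Lambda_4$ | $\Lambda_5$ |
| $K=8$ | $T^{1/2}$ | $T^{1/3}$ | $\Lambda_1$ | $\Lambda_1^{1/2}$ | $\Lambda_2$ | $\Lambda_2$ | $\Lambda_3$ |
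| $K=16$ | $T^{1/2}$ | $T^{1/3}$ | $T^{1/4}$ | $\Lambda_1$ | $\Lambda_1^{1/2}$ | $\Lambda_1^{1/3}$ | $\Lambda_2$ |

The result has three implications. First, for $h\ge K-1$, a gap-free guarantee of order $\log^{(h)}T$ takes exactly $h+K-2$ price changes. Removing the gap from the constant therefore costs $K-2$ changes. Second, there is a sharp threshold in the length of the list: $2^{m+1}$ models can force polynomial regret, while any shorter list allows logarithmic regret. Third, an additional price change need not add a logarithm. It may only take a root of the regret, or leave its order unchanged.

Section 2 discusses earlier work and Section 3 gives the model. Section 4 proves the bounds, and Section 5 concludes. Supporting proofs are in the appendix.

## 2. Related Literature

The closest work is Cheung et al. (2017), whose model we adopt. We use their nearest-mean estimate and their idea of letting the required evidence grow as a tower of exponentials. Like theirs, our lower bound changes measure once per price change. Their bounds concern a fixed demand set, as does the bounded-regret result of Harrison et al. (2012) for two models and unlimited price changes.

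A second stream considers a continuum of models. For well-separated parametric families, Broder and Rusmevichientong (2012) obtain logarithmic regret with unlimited price changes. Chen and Chao (2019) and Chen et al. (2020) obtain the rate $T^{1/(m+1)}$ with $m$ changes, in models that also include inventory. Our upper bound in the polynomial regime is this known rate, and we include its short proof only for completeness. What is new there is that $2^{m+1}$ is exactly the number of models needed to force it. Perakis and Singhvi (2024) treat nonparametric demand with few price changes, and Simchi-Levi and Xu (2019) find phase transitions between polynomial rates for bandits with a switching budget.

Our way of choosing prices builds on the halving and standard optimal algorithms of Littlestone (1988). Misleading sales data play the role of lies in the search games of Rivest et al. (1980) and Cesa-Bianchi et al. (1996). Our setting differs in two respects. The cost of a lie depends on the distance between the models involved. Moreover, each lie lengthens later experiments, so that the seller resolves several nearby scales at once. To our knowledge, the resulting rates and the counting inequality behind them (Lemma 2) are new.

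## 3. Problem Formulation

One product is sold over $T$ periods at prices in a set $\mathcal P$, with no inventory limit. The demand models are indexed by $[K]=\{1,\dots,K\}$, where $K\ge2$. Given the past, the distribution of demand $X_t$ depends only on the price $P_t=p$ and the true model $i$. It has mean $d_i(p)$ and satisfies
$$\mathbb E_i\big[e^{\lambda(X_t-d_i(p))}\mid P_t=p\big]\le e^{\lambda^2\sigma^2/2}\qquad\text{for }|\lambda|<1/b .$$
The seller knows $\sigma,b>0$ and $\Phi=\{d_1,\dots,d_K\}$. Let $r_i(p)=p\,d_i(p)\ge0$, fix a maximizer $p_i^*$, and write $r_i^*=r_i(p_i^*)$ and $r^*=\max_i r_i^*$.

### 3.1. Pricing Policies

A policy chooses each price from past observations, possibly at random. For $m\ge1$, it is an *$m$-change policy* if, almost surely under every model, $P_t\ne P_{t-1}$ for at most $m$ values of $t\le T$. Its regret is
$$\mathrm{Regret}^\pi_\Phi(T)=\max_{i\in[K]}\ \mathbb E_i^\pi\sum_{t=1}^T\big(r_i^*-r_i(P_t)\big).$$

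### 3.2. Notations

We write $\log^{(h)}$ and $\exp^{(h)}$ for $h$-fold iterates, with $\log^{(0)}T=T$ and $\log x=0$ for $x<1$. Set
$$\Lambda_h=\max\{1,\log^{(h)}T\},\qquad \phi(x)=\min\Big\{\frac{x^2}{8\sigma^2},\frac{x}{4b}\Big\}.$$

An *ultrametric* on $[K]$ is a metric $I$ with $I(i,k)\le\max\{I(i,j),I(j,k)\}$. We use the following standard facts. If $I(i,j)<I(j,k)$, then $I(i,k)=I(j,k)$. Every point of a ball is a center of that ball, and any two balls are nested or disjoint. The balls thus form a tree, with root $[K]$ and the singletons as leaves. We write $I_v$ for the diameter of a ball $v$. The smallest ball containing $i$ and $j$ has diameter $I(i,j)$.

## 4. Main Results: Gap-Free Upper and Lower Bounds

Both bounds are expressed through the following quantities.

**Definition 1.** For integers $N,m\ge1$, a *plan of depth $h$* is a vector $(j_0,\dots,j_h)$ of nonnegative integers with
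$$j_0\ge1,\qquad h+\sum_s j_s\ge m+1,\qquad \sum_s(2^{j_s}-1)\le N.$$
Let $H(N,m)$ be the least depth of a plan. Let $a(N,m)$ be the least $j_0$ among plans of that depth.

The vector $(1,0,\dots,0)$ with $h=m$ is a plan, so $H\le m$. We have $H=0$ exactly when $N\ge2^{m+1}-1$, and then $a=m+1$.

### 4.1. Upper Bound

**Assumption 1.** *There is an ultrametric $I\le1$ on $[K]$, with at most $N$ non-singleton balls, such that for all $i,j,k$,*
$$I(i,j)\le\phi\big(|d_i(p_k^*)-d_j(p_k^*)|\big),\qquad r_i^*-r_i(p_j^*)\le\kappa\, I(i,j).\tag{1}$$

The constant $\kappa$ bounds the revenue lost per unit of information. It can remain bounded when models approach each other, because close models are cheap to confuse.

**Definition 2.** The set $\Phi$ is *$(\alpha,\beta)$-regular*, for $\alpha,\beta>0$, if some metric $\rho\le1$ on $[K]$ satisfies
$$|d_i(p_k^*)-d_j(p_k^*)|\ge\alpha\rho(i,j),\qquad r_i^*-r_i(p_j^*)\le\beta\rho(i,j)^2\qquad\text{for all }i,j,k.$$

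**Proposition 1.** *(a) Suppose that $\Delta=\min_{k,\,i\ne j}|d_i(p_k^*)-d_j(p_k^*)|$ is positive, and let $M_\Phi^*=2/\phi(\Delta)$. Then Assumption 1 holds with $N=1$ and $\kappa=r^*\max\{1,M_\Phi^*/2\}$.*

*(b) If $\Phi$ is $(\alpha,\beta)$-regular, then Assumption 1 holds with $N=K-1$ and $\kappa=\beta(K-1)^2/\min\{1,\phi(\alpha)\}$.*

The hypothesis of (a) is the discriminative price assumption of Cheung et al. (2017), and $M_\Phi^*$ is their constant. No gap appears in (b). The proof is in Appendix A.1.

Our policy runs in phases, each at one price $p_x^*$. After $t$ periods of a phase, let $\hat\imath_t$ be an index $i$ for which $d_i(p_x^*)$ is closest to the average demand in that phase. The next lemma is proved in Appendix A.2.

**Lemma 1.** *Let $\theta$ be the true model. Conditionally on the history before a phase, for all $n\ge0$ and $\epsilon>0$,*
$$\mathbb P_\theta\big(I(\hat\imath_t,\theta)\ge\epsilon\text{ for some }t\ge n\big)\le2e^{-n\epsilon}.$$

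Write $H=H(N,m)$ and $a=a(N,m)$, and suppose that $H\ge1$. Define
$$\nu=N+3,\qquad L_0=\Lambda_{H+1},\qquad L_{s+1}=e^{L_s},\qquad \gamma_s=\nu(L_s+2\log\nu).$$
Then $L_s\ge e^s$, $L_1\le e\Lambda_H$ and $L_{H+1}\ge T$. Since $1+2\log\nu\le\nu$, we have $\gamma_s\le\nu^2L_s$, and therefore
$$e^{-\gamma_{s-1}}=(\nu^2L_s)^{-\nu}\le\gamma_s^{-N-3}.\tag{2}$$
If $a=1$, set $s_0=1$ and $Q_1=1$. If $a\ge2$, set $s_0=0$ and $Q_0=(\gamma_1/\gamma_0)^{1/a}$. For $s>s_0$ set $Q_s=\gamma_s^{N-1}$. Let $B_s=Q_s\gamma_s$. In both cases $B_{s_0}=\gamma_1^{1/a}\gamma_0^{1-1/a}$.

The policy keeps a *level* $s$ and a ball $c$ of plausible models. It also uses a *selection rule* $x_s(c)\in c$, which is constructed in the proof of Theorem 1.

> **Algorithm 1.** Policy GF.
>
> 1. Set $s=s_0$, $n=0$ and $c=[K]$.
> 2. Set $x=x_s(c)$. For each $i$, let $s(i)$ be the least $q\in\{s,\dots,H\}$ with $nI(x,i)<\gamma_q$, or $H+1$ if there is none. Let $n(i)=B_{s(i)}/I(x,i)$ if $i\ne x$ and $s(i)\le H$, and let $n(i)=\infty$ otherwise.
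> 3. Begin a phase at price $p_x^*$. End it at the first $t$ with $t\ge n(\hat\imath_t)$. Stop when the horizon is reached.
> 4. With $i=\hat\imath_t$, set $(s,n)\leftarrow(s(i),n(i))$ and then $c\leftarrow\{k:nI(i,k)<\gamma_s\}$. Return to line 2.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $H=H(N,m)$ and $a=a(N,m)$. For every $T\ge1$ there is an $m$-change policy $\pi$ with*
$$\mathrm{Regret}^\pi_\Phi(T)\le C\kappa N^2\log(N+3)\times\begin{cases}T^{1/(m+1)},&H=0,\\[2pt] \Lambda_H^{1/a}\,\Lambda_{H+1}^{1-1/a},&H\ge1,\end{cases}$$
*where $C$ is an absolute constant. For $H\ge1$ the policy is GF.*

*Proof Idea of Theorem 1.* A phase at level $s$ lasts just long enough to lose about $\kappa B_s$ under the model that the data suggest. The level rises only when two phases contradict each other. This is so rare that the higher levels add only $O(\kappa)$ to the regret. The main task is to count the price changes that leave the level unchanged. We show that if one level adds $j$ such changes to the worst case, it uses up $2^j-1$ of the $N$ balls. A run with too many changes would then yield a plan that is better than the best one.

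*Proof of Theorem 1.* Let $\theta$ be the true model.

Suppose first that $H=0$. Use phases $\ell=0,\dots,m$ of lengths $n_\ell=\lceil T^{(\ell+1)/(m+1)}\rceil$, truncated at the horizon. Start at $p_1^*$, and afterwards use the optimal price of the previous phase's final estimate. By Lemma 1, the estimate from phase $\ell$ has expected distance at most $2/n_\ell$ from $\theta$. By (1), the regret is at most
$$\kappa\Big(n_0+\sum_{\ell=1}^m 2n_\ell/n_{\ell-1}\Big)\le4(m+1)\kappa T^{1/(m+1)}.$$
This suffices because $m+1\le N$.

Now let $H\ge1$. Call each execution of line 4 a *switch*. Its *anchor* is the smallest ball $w$ containing $x$ and $i$. After the switch,
$$n=B_s/I_w,\qquad c=\{k:I(i,k)<I_w/Q_s\}\subsetneq w,\tag{3}$$
where $s$ is the new level. A switch is a *narrowing* if the level is unchanged, and a *reversal* otherwise. Since $x$ is a center of the current ball, a switch is a narrowing exactly when its anchor lies in that ball. Narrowings therefore shrink $c$ strictly, and at most $N+1$ phases start at any one level.

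**Step 1: the regret under any selection rule.** Call $s(\theta)$, as computed in line 2, the *type* of a phase.

Consider a phase of type $q\le H$ with $\epsilon=I(x,\theta)>0$. If $I(\hat\imath_t,\theta)<\epsilon$, then $I(x,\hat\imath_t)=\epsilon$, and so $n(\hat\imath_t)=B_q/\epsilon$. By Lemma 1, the conditional expected length of the phase is at most
$$\frac{B_q}{\epsilon}+1+\sum_{t\ge B_q/\epsilon}2e^{-t\epsilon}\le\frac{B_q+1+4e^{-B_q}}{\epsilon}\le\frac{2B_q}{\epsilon}.$$
By (1), its conditional expected regret is at most $2\kappa B_q$. This bound also holds when $x=\theta$. It holds for $q=H+1$ because $B_{H+1}\ge T$.

For $q>s_0$, call a phase *$q$-misleading* if it ends after $\tau$ periods with an estimate $i$ such that $\tau I(i,\theta)\ge\gamma_{q-1}$. The metric takes at most $N$ positive values. By Lemma 1, any given phase is $q$-misleading with probability at most $2Ne^{-\gamma_{q-1}}$.

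We claim that every phase of type $q>s_0$ is preceded by a $q$-misleading phase. We first observe:

$(*)$ If a phase starts with $s<q$ and $nI(x,\theta)\ge\gamma_{q-1}$, then the previous phase was $q$-misleading.

Indeed, the previous phase lasted at least $n$ periods. Its estimate $i$ satisfies $nI(x,i)<\gamma_s\le\gamma_{q-1}$, so $I(i,\theta)=I(x,\theta)$.

If a phase of type $q$ starts below level $q$, then $(*)$ proves the claim. If it starts at level $q$, consider the earlier phase whose switch raised the level to $q$. The values $n,x$, the length $\tau$ and the estimate $i$ of that phase satisfy $nI(x,i)\ge\gamma_{q-1}$ and $\tau I(x,i)\ge B_q\ge\gamma_{q-1}$. Either $I(x,\theta)\ge I(x,i)$, and $(*)$ applies to that phase, or $I(i,\theta)\ge I(x,i)$, and that phase is itself $q$-misleading. The claim follows.

All phases of type $q$ are among the first $(N+1)(q+1)$ phases. For $q>s_0$, their expected number is thus at most $(N+1)^2(q+1)^2\cdot2Ne^{-\gamma_{q-1}}$. Using (2), $B_q=\gamma_q^N$ and $\gamma_q\ge\nu e^q$, we obtain
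$$\mathrm{Regret}\le2\kappa(N+1)B_{s_0}+4\kappa\sum_{q\ge1}(q+1)^2e^{-3q}\le2\kappa(N+1)B_{s_0}+3\kappa .$$
This is the stated bound, since $B_{s_0}\le e\nu(1+2\log\nu)\Lambda_H^{1/a}\Lambda_{H+1}^{1-1/a}$. It remains to find a selection rule that makes at most $m$ switches on every sample path.

**Step 2: the tree seen at each level.** Let $\mathcal T_{s_0}$ be the family of all balls. For $s_0<s\le H+1$, let $\mathcal T_s$ consist of the root, the singletons, and the balls $v$ whose parent has diameter at least $\gamma_sI_v$. These families decrease with $s$.

Let $[v]_s$ be the smallest member of $\mathcal T_s$ containing $v$. The *$s$-children* of a non-singleton ball $v$ are the maximal members of $\mathcal T_s$ strictly inside $v$. They partition $v$. After a switch with anchor $w$ and new level $s$, the following hold.

- (G1) The new ball $c$ lies in an $s$-child of $w$.
- (G2) If the next switch is a reversal to level $q$, then its anchor $w'$ lies in $[w]_q$.

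For $s=s_0$, (G1) follows from (3). If it failed for some $s>s_0$, no ball $v$ with $c\subseteq v\subsetneq w$ would belong to $\mathcal T_s$. There are at most $N-1$ such balls, as none is a singleton. This would give $I_w<\gamma_s^{N-1}I_c$, contrary to (3).

For (G2), both $w'$ and $[w]_q$ contain the current index $x$. If $w'\supsetneq[w]_q$, then $nI_{w'}\ge\gamma_q\,nI_w\ge\gamma_q$, contrary to line 2.

**Step 3: values on the tree.** Set $y_{H+1}=f_{H+1}=g_{H+1}=0$. For $s=H,\dots,s_0$, set $g_s=0$ on singletons. For a non-singleton ball $v$, list its $s$-children $v_1,v_2,\dots$ in decreasing order of $g_s$, breaking ties in a fixed way. Define
$$\begin{aligned}y_s(v)&=f_{s+1}([v]_{s+1}),\\ f_s(v)&=\max\{y_s(v),\ g_s(v_1)\},\\ g_s(v)&=\max\{1+y_s(v),\ g_s(v_1),\ 1+g_s(v_2)\}.\end{aligned}\tag{4}$$
These integers satisfy $y_s\le f_s\le g_s$. For $s\le H$ they have four further properties.

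- (V1) The functions $y_s,f_s,g_s$ are nondecreasing under inclusion.
- (V2) For $q>s$, we have $f_q([v]_q)=y_{q-1}(v)\le y_s(v)$.
- (V3) If $u,u'\in\mathcal T_s$ are disjoint subsets of $v$, then $g_s(v)\ge1+\min\{g_s(u),g_s(u')\}$.
- (V4) We have $g_s\ge g_{s+1}$.

To prove (V1), use backward induction on $s$, which gives the claim for $y_s$. If $v\subsetneq v'$, then either the $s$-children of $v$ are $s$-children of $v'$, or $v$ lies in an $s$-child $u$ of $v'$. The first case is immediate from (4). In the second, induction on $|v'|$ gives $g_s(v)\le g_s(u)\le f_s(v')$.

Property (V2) follows from $y_s(v)\ge y_{s+1}([v]_{s+1})\ge y_{s+1}(v)$. For (V3), apply (4) and (V1) to the smallest ball containing $u\cup u'$, in which $u$ and $u'$ lie in different $s$-children. For (V4), induct on $|v|$ and bound the three terms of $g_{s+1}(v)$ by (V2), (V1) and (V3), respectively.

These arguments use only that the families decrease with $s$ and contain the root and the singletons. The same is true of the following inequality, proved in Appendix A.3.

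**Lemma 2 (Counting Lemma).** *The nonnegative integers $j_s=g_s([K])-g_{s+1}([K])$ satisfy*
$$\sum_{s=s_0}^H(2^{j_s}-1)\le N.$$

**Step 4: the number of switches.** For $s\ge1$, define the selection rule by $x_s(\{i\})=i$ and $x_s(v)=x_s(v_1)$. After a switch with anchor $w$ and new level $s\ge1$, define the potential
$$\Pi=\max\{g_s(c),\ y_s(w)\}.$$
By (G1) and (V1), $\Pi\le f_s(w)$. If $s_0=1$, the initial potential is $g_1([K])$. Note that the first switch of a run is always a narrowing. Let $w'$ and $\Pi'$ refer to the next switch.

If that switch is a reversal to level $q$, then (G2), (V1) and (V2) give
$$\Pi'\le f_q(w')\le f_q([w]_q)\le y_s(w)\le\Pi .$$

Suppose it is a narrowing with estimate $i$. Follow first $s$-children from $c$ down to $x=x_s(c)$, and let $v$ be the last ball on this path that contains $i$. Then $w'\subseteq v$. By (G1), the new ball lies in the $s$-child of $v$ that contains $i$, and this child is not $v_1$. Hence
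$$\Pi'\le\max\{g_s(v_2),y_s(v)\}\le g_s(v)-1\le\Pi-1 .$$
Since the potential is nonnegative,
$$\text{at most }f_s(w)\text{ narrowings follow a switch with anchor }w\text{ and new level }s\ge1.\tag{5}$$

If $a=1$, there are at most $g_1([K])=j_1+\dots+j_H$ narrowings and at most $H-1$ reversals. Suppose these two bounds added up to $m+1$ or more. Reorder $(j_1,\dots,j_H)$ so that a positive entry comes first. By Lemma 2 this is a plan of depth $H-1$, contrary to the definition of $H$.

If $a\ge2$, there are at most $H$ reversals. The next lemma, proved in Appendix A.4, then completes the proof. ∎

**Lemma 3.** *If $a\ge2$, there is a selection rule $x_0$ under which every run has at most $m-H$ narrowings.*

**Remark 1.** For $N=1$ we have $H=m$ and $a=1$. With Proposition 1(a), Theorem 1 gives regret $O\big(r^*(M_\Phi^*+1)\Lambda_m\big)$. This is the upper bound of Cheung et al. (2017), apart from their finer dependence on the initial price.

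**Remark 2.** For a regular set, taking $m\ge\log^*T+2K$ gives $a=1$ and $\Lambda_H=1$, where $\log^*T=\min\{h:\log^{(h)}T\le1\}$. The regret is then bounded independently of both the horizon and the gaps.

### 4.2. Lower Bound

Let $\mathcal P=[2,3]$. For $\theta\in[0,1]$, let demand be Bernoulli with mean
$$d_\theta(p)=(4+2\theta-p)/8\in[1/8,1/2].$$
Then $r_\theta^*-r_\theta(p)=(p-2-\theta)^2/8$ and $|d_\theta(p)-d_{\theta'}(p)|=|\theta-\theta'|/4$. For every finite $\Theta\subset[0,1]$, the set $\Phi_\Theta=\{d_\theta:\theta\in\Theta\}$ is therefore $(1/4,1/8)$-regular. The tail condition holds with $\sigma=1/2$ and any $b$.

Fix an $m$-change policy whose regret on $\Phi_\Theta$ is at most $R$, where $R\ge1$. Extend it so that it changes price in every period after $T$. Let $S(\ell,\theta,n,z)$ denote the statement
$$\mathbb P_\theta\big(P_1,\dots,P_{\lfloor n\rfloor+1}\text{ contains at least }\ell\text{ changes}\big)\ge1/z .$$
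This statement stays true when $n$ or $z$ increases. If it holds with $\ell\ge m+1$, then $n\ge T$.

**Lemma 4 (Forcing Lemma).** *Suppose that $S(\ell,\theta,n,z)$ holds, where $\theta\in\Theta$. Let $\theta'\in\Theta$ and $\epsilon=(\theta-\theta')^2>0$.*

*(a) $S(\ell,\theta',n,z^2e^{n\epsilon})$ holds.*

*(b) $S(\ell+1,\vartheta,n+33Rz'/\epsilon,z')$ holds for $(\vartheta,z')=(\theta,4z)$ or for $(\vartheta,z')=(\theta',8z^2e^{n\epsilon})$.*

*(c) If $\epsilon=1/n$, then $S(\ell+1,\vartheta,727Rz^2n,22z^2)$ holds for some $\vartheta\in\{\theta,\theta'\}$.*

The proof is in Appendix A.5.

**Theorem 2.** *For each $K\ge2$ there is $c_K>0$ with the following property. For all $m,T\ge1$, there is a set $\Theta\subset[0,1]$ of $K$ points such that every $m$-change policy $\pi$ has*
$$\mathrm{Regret}^\pi_{\Phi_\Theta}(T)\ge c_K\Lambda_H^{1/a},\qquad H=H(K-1,m),\quad a=a(K-1,m).$$

*Proof Idea of Theorem 2.* Take an optimal plan. For each $s$, build a binary tree of models of depth $j_s$, at a much finer scale than the previous tree. All trees share the point $0$, so at most $K$ points are needed. Descending tree $s$ forces $j_s$ price changes. Moving to the next tree forces one more change and costs one exponential. Thus $m+1$ changes are forced by about time $\exp^{(H)}(R^a)$, which must therefore exceed the horizon.

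*Proof of Theorem 2.* Fix a plan $(j_0,\dots,j_H)$ with $j_0=a$, and fix $R\ge1$. Put $\ell_s=s+j_0+\dots+j_s$. Every $j_s$ is less than $K$, and the implied constants below depend only on $K$. For a sufficiently large $A=A(K)\ge16$, let
$$U_0=AR^a,\qquad U_{s+1}=e^{AU_s}.$$
We construct sets $\Theta_0\subseteq\dots\subseteq\Theta_H\subset[0,1]$ containing $0$ and $1/2$, and numbers $z_s\ge1$. They do not depend on the policy, and they satisfy:

1. $|\Theta_s|\le1+\sum_{q\le s}(2^{j_q}-1)$.
2. $Rz_s^2\le U_s$, and every nonzero point of $\Theta_s$ is at least $U_s^{-1/2}$.
3. Every policy with regret at most $R$ on $\Phi_{\Theta_s}$ satisfies $S(\ell_s,\theta,U_s,z_s)$ for some $\theta\in\Theta_s$.

The basic move is a *descent*. Given the current numbers $(n,z)$, introduce the scale $\delta=n^{-1/2}$ and apply Lemma 4(c) with $\theta'=\theta+\delta$. This adds one change. It replaces $(n,z)$ by $(727Rz^2n,22z^2)$, whichever of the two models results.

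**The first tree.** Start from the trivial statement $S(0,0,4,1)$ and make $a$ descents. Let $\Theta_0$ be the set of subset sums of the $a$ scales. The first scale is $1/2$ and each later one is at most half its predecessor, so $\Theta_0\subset[0,1]$. At the end $z=O(1)$ and $n=O(R^a)$. This gives properties 1–3 for $s=0$.

**From $s$ to $s+1$.** Write $U=U_s$, and let $\theta$ be as in property 3. There is an absolute constant $A_0\ge1$ such that
$$S(\ell_s+1,\theta',e^{A_0U},e^{A_0U})\ \text{ holds for every }\theta'\in\Theta_s\text{ with }\epsilon=(\theta-\theta')^2\ge1/U.\tag{6}$$
To see this, apply Lemma 4(b). Its second alternative gives (6) directly, because $R$, $z_s$ and $1/\epsilon$ are at most $U$. In its first alternative the new time is $n'=U+132Rz_s/\epsilon$. Then $n'\epsilon\le133U$, and Lemma 4(a) gives (6).

If $j_{s+1}=0$, put $\Theta_{s+1}=\Theta_s$. Apply (6) to a point $\theta'\in\{0,1/2\}$ at distance at least $1/4$ from $\theta$.

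If $j_{s+1}\ge1$, put $n=e^{A_0U}$ and introduce the scale $\delta=n^{-1/2}$. We force two changes as follows.

- If $\theta\ne0$, apply (6) with $\theta'=0$. Then apply Lemma 4(c) to the pair $\{0,\delta\}$.
- If $\theta=0$, then $S(\ell_s,0,n,z_s)$ holds. Lemma 4(c) gives $S(\ell_s+1,\vartheta,727Un,22U)$ for some $\vartheta\in\{0,\delta\}$. Apply Lemma 4(b) to the same pair. The exponent there is $727Un\delta^2=727U$.

In both cases $S(\ell_s+2,\vartheta,e^{A_1U},e^{A_1U})$ holds for some $\vartheta\in\{0,\delta\}$, with an absolute constant $A_1\ge A_0+1$. From there make $j_{s+1}-1$ descents. Let $\Theta_{s+1}$ consist of $\Theta_s$ and the subset sums of the $j_{s+1}$ new scales. These sums again lie in $[0,1]$, and at most $2^{j_{s+1}}-1$ of them are nonzero.

For every value of $j_{s+1}$, we have now forced $\ell_{s+1}$ changes. All times, inverse probabilities and inverse scales that occur are $e^{O(U)}$. Properties 1–3 thus hold for $s+1$ when $A$ is large enough.

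**Choice of $R$.** Enlarge $\Theta_H$ to a set $\Theta$ of exactly $K$ points. Since $\ell_H\ge m+1$, a policy with regret at most $R$ on $\Phi_\Theta$ can exist only if $U_H\ge T$. On the other hand $2AU_{s+1}\le e^{2AU_s}$, so
$$2AU_H\le\exp^{(H)}(2A^2R^a).$$
Take $R=(\Lambda_H/(2A^2))^{1/a}$. If $R\ge1$, the right side equals $T$, so every policy has regret greater than $R$. If $R<1$, take instead any $\Theta$ containing $0$ and $1$. The first period alone then gives regret at least $1/32\ge R/32$. The theorem holds with $c_K=1/(64A^2)$. ∎

### 4.3. The Worst-Case Rate

Fix $0<\alpha\le1/4$, $\beta\ge1/8$, $\sigma\ge1/2$ and $b>0$. Let $W_{K,m}(T)$ be the supremum, over $(\alpha,\beta)$-regular instances with $K$ models, of the infimum of the regret over $m$-change policies.

**Corollary 1.** *Fix $K$ and $m$, and let $H=H(K-1,m)$ and $a=a(K-1,m)$. As $T\to\infty$,*
$$W_{K,m}(T)=(\log^{(H)}T)^{1/a+o(1)}.$$
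*If $H=0$ or $a=1$, then $W_{K,m}(T)$ has exact order $(\log^{(H)}T)^{1/a}$. In particular, its exact order is*

- *$T^{1/(m+1)}$ if $K\ge2^{m+1}$;*
- *$\log T$ if $2^{m-1}<K<2^{m+1}$;*
- *$\log^{(m-K+2)}T$ if $m\ge2K-4$.*

*Proof of Corollary 1.* The general claims follow from Proposition 1(b) and Theorems 1 and 2. The first special case is $H=0$. In the second, $H\ne0$ and $(1,m-1)$ is a plan. In the third, the inequality $j\le2^j-1$ shows that every plan has depth at least $m-K+2$. A vector of that depth has at least $K-1$ entries, and $K-1$ ones followed by zeros form a plan. ∎

### 4.4. Discussion of the Regularity Condition

Regularity is a quantitative form of the discriminative price assumption that imposes no minimum gap. Consider a smooth family $d_\theta$, $\theta\in[0,1]$, on a price interval. Suppose that $|\partial d_\theta(p)/\partial\theta|\ge\alpha$, that $|r_\theta''(p)|\le G$, and that the optimal price is interior and $L$-Lipschitz in $\theta$. By Taylor's theorem, every finite subset of the family is $(\alpha,GL^2/2)$-regular. Theorem 1 then gives one guarantee for all lists of $K$ curves drawn from the family.

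The hard set in Theorem 2 depends on $T$. This is unavoidable when $H<m$, since a fixed regular set eventually admits regret $O(\log^{(m)}T)$. Corollary 1 describes what can be guaranteed at a given horizon when the gaps are arbitrary.

## 5. Conclusion

We have determined how the number of demand models and the number of price changes jointly govern regret when models may be arbitrarily close. The depth $H$ of the iterated logarithm and its exponent $1/a$ are exact for all $K$ and $m$. Two refinements remain open. When $H\ge1$ and $a\ge2$, our bounds differ by the factor $(\log^{(H+1)}T)^{1-1/a}$. We have also not optimized the dependence of the constants on $K$.

## Appendix A: Additional Proofs for Section 4

### A.1. Proof of Proposition 1

For (a), set $I(i,j)=\min\{1,\phi(\Delta)\}$ for all $i\ne j$. The root is the only non-singleton ball, and every one-period loss is at most $r^*$.

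For (b), use the standard single-linkage construction. Let $\bar\rho(i,j)$ be the minimum, over paths from $i$ to $j$ in $[K]$, of the largest $\rho$-length of a step. This is an ultrametric with $\rho/(K-1)\le\bar\rho\le\rho$. Put $I=\min\{1,\phi(\alpha)\}\,\bar\rho^{\,2}$. Since $\phi(\alpha x)\ge\phi(\alpha)x^2$ for $x\in[0,1]$, both inequalities in (1) hold. The tree of balls has $K$ leaves and every internal node has at least two children, so there are at most $K-1$ internal nodes. ∎

### A.2. Proof of Lemma 1

Let $\xi=\phi^{-1}(\epsilon)$. Let $Y_t$ be the sum of the first $t$ demands of the phase, minus $t\,d_\theta(p_x^*)$. If $I(\hat\imath_t,\theta)\ge\epsilon$, then (1) shows that the means of $\hat\imath_t$ and $\theta$ at $p_x^*$ differ by at least $\xi$. Hence $|Y_t|\ge t\xi/2$.

For $0<\lambda<\min\{\xi/(2\sigma^2),1/b\}$, both processes $\exp(\pm\lambda Y_t-t\lambda^2\sigma^2/2)$ are nonnegative supermartingales. On the event in the lemma, one of them reaches $e^{n\lambda\xi/4}$. By the maximal inequality, this has probability at most $2e^{-n\lambda\xi/4}$. As $\lambda$ increases to its upper limit, $\lambda\xi/4$ tends to $\phi(\xi)=\epsilon$. ∎

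### A.3. Proof of Lemma 2

Call a non-singleton $v\in\mathcal T_s$ *$s$-critical* if $g_s(v)$ exceeds the value of $g_s$ at each of its $s$-children. Let $Z_s(v)$ be the number of $s$-critical balls contained in $v$, counting $v$ itself. Then $Z_{H+1}=0$ and $Z_{s_0}([K])\le N$. It suffices to prove that, for $s_0\le s\le H$,
$$2^{g_s(v)-g_{s+1}(v)}\le1+Z_s(v)-Z_{s+1}(v)\qquad\text{for all }v\in\mathcal T_{s+1}.\tag{7}$$
The lemma then follows by taking $v=[K]$ and summing over $s$.

We induct on $|v|$. Singletons satisfy (7). For a non-singleton $v\in\mathcal T_{s+1}$, put $y=f_{s+1}(v)$. Let $\mathcal U$ consist of the members of $\mathcal T_s$ that are unions of $(s+1)$-children of $v$. For $u\in\mathcal U$, define
$$D(u)=Z_s(u)-\sum_{u'}Z_{s+1}(u'),$$
where $u'$ runs over the $(s+1)$-children of $v$ contained in $u$. We show, by a second induction on $|u|$, that
$$D(u)\ge0\qquad\text{and}\qquad2^{g_s(u)-y}\le1+D(u).\tag{8}$$

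If $u$ is an $(s+1)$-child of $v$, then $g_{s+1}(u)\le y$. So (8) follows from (7) for $u$ and from (V4).

Otherwise $[u]_{s+1}=v$, so $y_s(u)=y$. The $s$-children $u_1,u_2,\dots$ of $u$ belong to $\mathcal U$, and
$$D(u)=\sum_kD(u_k)+\mathbf 1\{u\text{ is }s\text{-critical}\}\ge0.$$
By (4) there are three cases.

- If $u$ is not $s$-critical, then $g_s(u)=g_s(u_1)$, and (8) is inherited from $u_1$.
- If $u$ is $s$-critical and $g_s(u)=1+y$, then $2^{g_s(u)-y}=2\le1+D(u)$.
- If $u$ is $s$-critical and $g_s(u)=1+g_s(u_2)$, then
$$2^{g_s(u)-y}\le2^{g_s(u_1)-y}+2^{g_s(u_2)-y}\le2+D(u_1)+D(u_2)\le1+D(u).$$

This proves (8).

Let $\chi$ be $1$ if $v$ is $(s+1)$-critical and $0$ otherwise. The definitions give $g_{s+1}(v)\ge y+\chi$ and $D(v)=Z_s(v)-Z_{s+1}(v)+\chi$. With $j=g_s(v)-g_{s+1}(v)\ge0$, inequality (8) for $u=v$ yields
$$2^j+\chi\le2^{j+\chi}\le2^{g_s(v)-y}\le1+Z_s(v)-Z_{s+1}(v)+\chi .$$
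This is (7). ∎

### A.4. Proof of Lemma 3

Let $\mathcal R$ range over the families with $\mathcal T_1\subseteq\mathcal R\subseteq\mathcal T_0$. A superscript $\mathcal R$ means that (4) is computed with $\mathcal R$ in place of $\mathcal T_1$. This replacement affects neither $y_1$ nor the values at higher levels. If $v\in\mathcal R$, then $g_0^{\mathcal R}(v)$ and $g_1^{\mathcal R}(v)$ depend on $\mathcal R$ only through its members inside $v$. For each ball $v$, define
$$V(v)=\max_{\mathcal R\ni v}\ \min\big\{g_0^{\mathcal R}(v),\ g_1^{\mathcal R}(v)+a-1\big\}.$$

**Two properties of $V$.** First,
$$V([K])\le m-H.\tag{9}$$
Suppose not. Take the vector $(j_0,\dots,j_H)$ of Lemma 2 for a maximizing $\mathcal R$, and replace $j_0$ by $\min\{j_0,a-1\}$. The entries now sum to $V([K])\ge m+1-H\ge1$. If the first entry is zero, move one unit to it from a positive entry. This does not increase $\sum_s(2^{j_s}-1)$. We obtain a plan of depth $H$ whose first entry is at most $a-1$, contrary to the definition of $a$.

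Second, if $v',v''$ are distinct children of $v$ with $V(v')\ge V(v'')$, then
$$V(v)\ge\max\{V(v'),\ 1+V(v'')\}.\tag{10}$$
To see this, choose $\mathcal R\ni v$ that agrees on the subsets of $v'$ with a maximizing family for $v'$, and likewise for $v''$. Then apply (V1) and (V3) at levels $0$ and $1$.

**The selection rule.** A superscript $u$ stands for $\mathcal R=\mathcal T_1\cup\{u\}$. On balls contained in $u$, we have $f_1^u=f_1$ and $g_1^u=g_1$.

A *cell* is a maximal ball $u$ with $g_0^u(u)\le g_1(u)+a-1$. Singletons satisfy this inequality, so the cells partition $[K]$. A ball is *large* if it lies in no cell. The definition of $V$ gives
$$V(u)\ge g_0^u(u)\ \text{ for cells }u,\qquad V(v)\ge g_1(v)+a-1\ \text{ for large }v.\tag{11}$$
Give each non-singleton ball a *preferred* child. For a large ball it is a child that maximizes $V$. For a ball contained in a cell $u$, it is a child that maximizes $g_0^u$. Let $x_0(c)$ be the leaf reached from $c$ by following preferred children.

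**Counting narrowings.** Consider a run with at least one switch. Let $w_1\supsetneq\dots\supsetneq w_j$ be the anchors of its narrowings at level $0$. At the switch with anchor $w_l$, the index $x$ lies in the preferred child of $w_l$ and the estimate lies in another child. By (3), $w_{l+1}$ therefore lies in a non-preferred child of $w_l$, and $I_{w_l}>Q_0I_{w_{l+1}}$.

For a ball $v\supseteq w_j$, let $k(v)$ be the number of these anchors that strictly contain $v$. If $v$ is large or a cell, all of those anchors are large. Applying (10) along the path from the root to $v$ then gives
$$k(v)+V(v)\le V([K]).\tag{12}$$

If the run leaves level $0$, let $w'$ be the anchor of that reversal. The balls $w'$ and $w_j$ are nested, since both contain the current index $x$. Set $v=w'$ if the reversal goes to level $1$ and $w'\supseteq w_j$. Set $v=w_j$ in every other case, including the case of no reversal. The ball $v$ has three properties.

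1. We have $v\subseteq[w_j]_1$, by (G2).
2. At most $f_1(v)$ narrowings occur above level $0$. For a reversal to level $1$, this follows from (5) and (V1). For a reversal to level $q\ge2$, it follows from (5) and $f_q(w')\le f_q([w_j]_q)\le y_1(w_j)\le f_1(v)$.
3. We have $j-k(v)\le a-1$. This is clear if $v=w_j$. Otherwise a violation would give $w'\supseteq w_{j-a+1}$. Then $nI_{w'}\ge B_0Q_0^{a-1}=\gamma_1$, where $n=B_0/I_{w_j}$, which rules out a reversal to level $1$.

The total number of narrowings is thus at most $j+f_1(v)$.

If $v$ is large, then (11) and (12) give
$$j+f_1(v)\le k(v)+a-1+g_1(v)\le V([K]).$$

Suppose instead that $v$ lies in a cell $u$. Along the path from $u$ to $w_j$, the value $g_0^u$ never increases. It drops by at least one after each anchor other than $w_j$, and $g_0^u(w_j)\ge1+y_0^u(w_j)$. Hence
$$g_0^u(u)\ge j-k(u)+y_0^u(w_j).$$
Moreover, $y_0^u(w_j)=f_1([w_j]_1\cap u)\ge f_1(v)$. By (11) and (12),
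$$j+f_1(v)\le k(u)+g_0^u(u)\le V([K]).$$
In both cases (9) completes the proof. ∎

### A.5. Proof of Lemma 4

At any price, the one-period likelihood ratio of $\theta$ to $\theta'$ has second moment, under $\theta'$,
$$1+\frac{(d_\theta-d_{\theta'})^2}{d_{\theta'}(1-d_{\theta'})}\le1+\frac{\epsilon/16}{7/64}\le e^\epsilon .$$
Let $E$ be an event determined by the first $\lfloor n\rfloor$ demands and the policy's internal randomness. Successive conditioning and the Cauchy–Schwarz inequality give
$$\mathbb P_\theta(E)^2\le e^{n\epsilon}\,\mathbb P_{\theta'}(E).\tag{13}$$
The event in $S(\ell,\theta,n,z)$ is of this kind, which proves (a).

For (b), split that event according to whether $|P_{\lfloor n\rfloor+1}-2-\theta|\ge\sqrt\epsilon/2$. On the first part, this price loses at least $\epsilon/32$ per period under $\theta$. On the second part, it loses at least that much under $\theta'$. One of the parts, say $E$, has $\mathbb P_\theta(E)\ge1/(2z)$. Using (13) if $E$ is the second part, we obtain $\mathbb P_\vartheta(E)\ge2/z'$ for the corresponding pair $(\vartheta,z')$.

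Let $k=\lceil32Rz'/\epsilon\rceil\le33Rz'/\epsilon$. Suppose that $E$ occurs and the price is constant in periods $\lfloor n\rfloor+1,\dots,\lfloor n\rfloor+k+1$. These periods then lie within the horizon, because the extended policy changes price in every later period. The loss under $\vartheta$ is at least $Rz'$. By Markov's inequality, this has $\mathbb P_\vartheta$-probability at most $1/z'$. So with probability at least $1/z'$, the event $E$ occurs and one more change follows by period $\lfloor n\rfloor+k+1$. This proves (b).

For (c), when $n\epsilon=1$ both values of $z'$ are at most $22z^2$, and $n+33R\cdot22z^2n\le727Rz^2n$. ∎
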